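\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Randomized Join-the-Shortest-Queue Schemes in Heterogeneous Processor Sharing Systems Beyond the Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sending each job to the shortest of a few randomly sampled queues can overload a heterogeneous system whose capacity exceeds its load. We determine what then happens when the servers use processor sharing, arrivals are Poisson, and job sizes are i.i.d.\ with an arbitrary distribution. In every finite join-the-shortest-queue network, and at every load, each queue length divided by time converges almost surely to a constant. The constants come from a convex program involving the Laplace transform of the job size, and for the SQ($d$) scheme they are given by a max-min formula. The mean error per server tends to zero uniformly in the number of servers, provided that the sample size, the rate at which each server is sampled, the speeds and their inverses are bounded. The same constants give the stationary queue lengths and loss rates, to first order, when jobs abandon at a small exponential rate. Asymptotic independence of the servers is not assumed. For job sizes with finite mean, the set of linearly growing queues is insensitive to the distribution, while the growth rates are sensitive. Their sum is at most twice its value for exponential sizes, and the factor two is sharp. The proof rests on a new inequality for a single processor sharing server with time-varying input.
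\end{abstract}

\section{Introduction}

A dispatcher in a large server farm usually knows little about the speeds of the servers or the sizes of the jobs. A common response is the SQ($d$) scheme, which samples $d$ servers for each job and picks the one holding the fewest jobs. With identical servers and exponential job sizes, two samples already give doubly exponential queue length tails in the large system limit~\cite{VDK,Mitz}. When the servers use processor sharing (PS), the performance of join-the-shortest-queue (JSQ) routing is also observed to depend very little on the job size distribution~\cite{Gupta}.

Mukhopadhyay and Mazumdar~\cite{MM} examined whether these properties survive when the speeds differ. They found that SQ(2) can lose part of the stability region, because too many jobs sample only slow servers. Inside the reduced region they obtained doubly exponential tails for exponential sizes, and they derived insensitivity by assuming that the servers are asymptotically independent. Later work has designed rules that use the speeds and has studied stability conditions and heavy traffic limits~\cite{Gardner,HM,LZ,BMT}.

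These results do not say what the loss of stability costs. Which servers fail? Do the others keep the benefit of choice? How fast does the backlog grow, and how many jobs are lost if they eventually time out? Are the answers insensitive?

For exponential sizes the queue lengths form a Markov chain, and overload is described by a classical balanced allocation problem~\cite{Fujishige,Hajek,GT,SW}. For general sizes the difficulty is that an overloaded PS server has no fixed completion rate, since part of its effort stays locked in unfinished jobs. Jean-Marie and Robert~\cite{JMR} found the growth rate of one such server with a constant arrival rate. Its fluid limit was developed in~\cite{CKW,PSW}, and in~\cite{GRZ} with impatience. For overloaded bandwidth sharing networks, where arrival rates are again constant, Borst, Egorova and Zwart~\cite{BEZ} obtained a linear fluid solution from a concave program and proved uniqueness under a monotonicity condition. Under JSQ routing, however, the arrival rate at a server depends on the past of the whole system. For PS servers with general sizes, the available tools are Bramson's stability theorem~\cite{Bramson}, mean field limits on finite time intervals~\cite{VMM}, and the independence ansatz of~\cite{BLP}. None of them determines the long run behavior in overload, and we know of no earlier result that does.

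In this paper we answer the questions above for Poisson arrivals and i.i.d.\ job sizes. Our main result is a strong law of large numbers for every finite JSQ network of PS servers. It holds at every load and for every job size distribution on $(0,\infty)$, including constant sizes and sizes of infinite mean. Under natural bounds on the network, convergence in mean holds uniformly in the number of servers. For SQ($d$), the large time and large system limits of the growth rates therefore commute, with no independence assumption. The theorem also gives the steady state, to first order, when jobs abandon at a small exponential rate.

For sizes with finite mean we draw three conclusions. First, the set of linearly growing queues depends on the distribution only through its mean. Second, except at finitely many critical loads, the other servers of a finite SQ($d$) system reach a steady state, but their tails are at least geometric as soon as some queue grows linearly. Third, the total growth rate is sensitive. It can be arbitrarily small compared with the exponential case, and it is never more than twice as large.

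The technique combines two ideas. Measuring time by attained service makes the fluid equation of a PS server linear, as is well known~\cite{CKW,PSW}. Each server then has its own clock, so the network remains nonlinear. We find a functional that is quadratic in the clock of each server and whose sum over the servers is controlled by the routing rule in real time. It is nonnegative at every server for any input, while JSQ makes its sum nonpositive. This kind of argument goes back to Popov's stability criterion for feedback systems~\cite{DV}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:analysis} contains the main theorem, its proof and its consequences. Section~\ref{sec:num} evaluates the formulas on an example from~\cite{MM}, and Section~\ref{sec:concl} concludes. Two approximation lemmas are proved in the Appendix.

\section{System Model}
\label{sec:model}

There are $N$ servers. Server $i$ has speed $C_i>0$, which it divides equally among the $Q_i(t)$ jobs that it holds at time $t$. Job sizes are independent copies of a random variable $S$ with distribution $G$ on $(0,\infty)$, and are independent of the arrivals. We put $\bar G(y)=\Prob(S>y)$ and $\mu=1/\E S$. The value $\mu=0$ is allowed unless we say otherwise.

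\subsection{JSQ networks}

Jobs arrive in independent Poisson streams, indexed by some of the nonempty sets $B$ of servers. Stream $B$ has rate $\lambda_B>0$. Each of its jobs joins a server in $B$ with the fewest jobs, and ties are broken uniformly at random. For a set $I$ of servers, let
\[
\Lambda(I)=\sum_{B\subseteq I}\lambda_B,\qquad C(I)=\sum_{i\in I}C_i .
\]
Thus $\Lambda(I)$ is the rate of jobs that have no choice outside $I$.

We write $\cN(d,L)$ for the class of networks, of any size, in which $|B|\le d$ for every stream, and
\[
\sum_{B\ni i}\lambda_B\le L,\qquad 1/L\le C_i\le L\qquad\text{for every server } i.
\]
Every finite network belongs to such a class.

\subsection{The SQ($d$) scheme}

Here jobs arrive at rate $N\lambda$ and sample $d$ distinct servers uniformly, so that $\lambda_B=N\lambda/\binom Nd$ for $|B|=d$. There are $M$ types of server, with speeds $C^{(1)}<\dots<C^{(M)}$ and fixed proportions $\gamma_1,\dots,\gamma_M>0$. Each server is sampled at rate $d\lambda$, so these networks lie in one class $\cN(d,L)$ for all $N$. Biased sampling and the hybrid scheme of~\cite{MM} also define JSQ networks.

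\subsection{Patient and impatient jobs}

Unless stated otherwise, jobs are \emph{patient} and stay until they are complete. In the \emph{impatient} version, each job has a deadline that falls an independent exponential time of rate $\eta>0$ after its arrival. It leaves at its deadline if it is still present. The number of jobs is then dominated by an infinite server queue. Starting the network afresh whenever that queue is empty constructs its stationary version on the whole time axis. We write $Q_i^\eta$ for the stationary queue length at server $i$.

\section{Analysis}
\label{sec:analysis}

We first define the growth rates and state the main theorem. Sections~\ref{sec:one} and~\ref{sec:net} prove it, and the remaining subsections apply it.

\subsection{The growth rates}

For a speed $C$ and $r>0$, define
\begin{equation}
a_C(r)=\frac{r}{1-\E e^{-rS/C}}=\left(\int_0^\infty e^{-rv}\bar G(Cv)\,dv\right)^{-1},\qquad a_C(0)=\mu C .
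\label{eq:a}
\end{equation}
This function is jointly continuous in $(C,r)$, strictly increasing in $r$, and at least $r$. By~\cite{JMR}, $a_C(r)$ is the arrival rate that makes an isolated PS queue grow at rate $r>0$. We abbreviate $a_{C_i}$ to $a_i$. Let $g_C(\ell)=a_C^{-1}(\ell)$ for $\ell>\mu C$, and $g_C(\ell)=0$ for $0\le\ell\le\mu C$.

A \emph{static routing} assigns to each stream $B$ a probability vector $(p_{B,i})_{i\in B}$. It has loads and growth rates
\[
\ell_i=\sum_{B\ni i}\lambda_Bp_{B,i},\qquad \alpha_i=g_{C_i}(\ell_i).
\]
We call it \emph{balanced} if $p_{B,i}>0$ implies $\alpha_i=\min_{j\in B}\alpha_j$. The next proposition is a standard balancing argument~\cite{Fujishige,Hajek}, applied to the functions~\eqref{eq:a}.

\begin{proposition}
\label{prop:alpha}
Any static routing that minimizes the convex function $\sum_i\int_0^{\ell_i}g_{C_i}(v)\,dv$ is balanced. All balanced routings have the same vector $\alpha$. For each $r\ge0$, the set $I_r=\{i:\alpha_i>r\}$ maximizes
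\begin{equation}
F_r(I)=\Lambda(I)-\sum_{i\in I}a_i(r)
\label{eq:F}
\end{equation}
and is contained in every other maximizer.
\end{proposition}

\begin{IEEEproof}
A minimizer exists by compactness. If $p_{B,i}>0$ and $\alpha_i>\alpha_j$ for some $j\in B$, then moving a little of stream $B$ from $i$ to $j$ lowers the objective. So a minimizer is balanced.

Now take any balanced routing. We have $\Lambda(I)\le\sum_{i\in I}\ell_i$ for all $I$. Equality holds for $I_r$, since a stream that uses a server of $I_r$ lies entirely in $I_r$. Also, $\ell_i>a_i(r)$ exactly when $i\in I_r$. Hence
\[
F_r(I)\le\sum_{i\in I}(\ell_i-a_i(r))\le\sum_{i\in I_r}(\ell_i-a_i(r))=F_r(I_r),
\]
and equality requires $I\supseteq I_r$. This determines the sets $I_r$, and so it determines $\alpha$.
\end{IEEEproof}

From now on $\alpha$ denotes this vector. In $\cN(d,L)$ we have $0\le\alpha_i\le\ell_i\le L$.

\begin{theorem}
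\label{thm:main}
Fix any job size distribution $G$ on $(0,\infty)$.

i) In every finite JSQ network of PS servers with patient jobs, and from every initial state with finitely many jobs,
\[
\lim_{t\to\infty}\frac{Q_i(t)}{t}=\alpha_i\quad\text{almost surely, for every } i.
\]

ii) For all $d$ and $L$, with patient jobs and an empty initial state,
\[
\lim_{t\to\infty}\ \sup_{\cN(d,L)}\ \frac1N\sum_{i=1}^N\E\left|\frac{Q_i(t)}t-\alpha_i\right|=0 .
\]

iii) For all $d$ and $L$, with impatient jobs in steady state,
\[
\lim_{\eta\downarrow0}\ \sup_{\cN(d,L)}\ \frac1N\sum_{i=1}^N\E\left|\eta Q_i^\eta-\alpha_i\right|=0 .
\]
\end{theorem}

\begin{remark}
\label{rmk:loss}
Part i) also gives sojourn times. If $\alpha_i>0$, a job of size $y$ that joins server $i$ at a large time $t$ leaves at time $(1+o(1))\,t\,e^{\alpha_iy/C_i}$. In part iii), jobs abandon server $i$ at rate $\eta\E Q_i^\eta$. The fraction of jobs lost therefore tends to $\sum_i\alpha_i/\sum_B\lambda_B$. By Little's formula, so does $\eta$ times the mean sojourn time.
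\end{remark}

\begin{remark}
The queue lengths do not determine how tied servers share the arrivals. Consider, at the fluid scale, two servers of unit speed, jobs of size one, and a common stream of rate two. The constant queue lengths $Q_1=Q_2=1$ are compatible with the arrival rates $1\pm\sin2\pi t$, because each job stays for exactly one unit of time. Thus the routing can oscillate forever. The proof must show that such oscillations cannot change the growth rates.
\end{remark}

\subsection{An inequality for one server}
\label{sec:one}

Fix a speed $C$, and write $a=a_C$ and $\kappa=\mu C$. Let $G_C$ be the distribution of $S/C$, and put
\[
H(v)=\bar G(Cv),\qquad H(\infty)=0,\qquad h(K)=\int_0^KH(v)\,dv .
\]
Then $h(K)\uparrow1/\kappa$ as $K\to\infty$. For a function $Q\ge0$, let $\sigma(u,t)=\int_u^tdv/Q(v)\in[0,\infty]$. An \emph{excursion} of a continuous $Q$ is a connected component of $\{Q>0\}$.

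A \emph{fluid path} is a pair of continuous functions $(A,Q)$ on $[0,1]$, both zero at time $0$, such that $Q\ge0$, $A$ is nondecreasing and $L$-Lipschitz, and the following hold.
\begin{itemize}
\item[(F1)] If $t$ lies in an excursion with left endpoint $b$, then $Q(t)=\int_b^tH(\sigma(u,t))\,dA(u)$.
\item[(F2)] $\dot A\le\kappa$ almost everywhere on $\{Q=0\}$.
\end{itemize}
Here $A$ is the cumulative input. Nothing is assumed about how it is generated.

\subsubsection{Change of time}
Let $T$ lie in an excursion with left endpoint $b$. By (F1), $Q(t)\le L(t-b)$, so $s=-\sigma(t,T)$ maps $(b,T]$ onto $(-\infty,0]$. In the variable $s$, put
\[
q(s)=Q(t),\qquad\tau(s)=t-b,\qquad f(s)=\dot A(t)Q(t).
\]
Then $dt=q\,ds$ and $dA=f\,ds$. The functions $f$ and $q$ are integrable, and $0\le f\le L^2$. Condition (F1) becomes linear:
\begin{equation}
q(s)=\int_0^\infty H(v)f(s-v)\,dv,\qquad q'=f-G_C*f,\qquad\tau(s)=\int_{-\infty}^sq .
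\label{eq:lin}
\end{equation}
The second identity follows from the first by Fubini's theorem. Since $d(Q^2)/dt=2q'$ on each excursion, $Q^2$ is $2L^2$-Lipschitz on $[0,1]$. Its derivative vanishes almost everywhere on $\{Q=0\}$.

From~\eqref{eq:lin} we also get $T-b=\int_0^\infty h(v)f(-v)\,dv$. For every $K>0$ we have $h(K)-KH(v)\le h(v)\le1/\kappa$. Therefore
\begin{equation}
h(K)\,(A(T)-A(b))-KQ(T)\le T-b,\qquad\kappa(T-b)\le A(T)-A(b).
\label{eq:work}
\end{equation}
If the excursion ends at a zero $b'$ of $Q$, letting $T\uparrow b'$ and then $K\to\infty$ gives
\begin{equation}
A(b')-A(b)=\kappa(b'-b).
\label{eq:busy}
\end{equation}

\begin{lemma}
\label{lem:key}
Let $f\ge0$ be bounded and integrable on $(-\infty,0]$. Define $q$ and $\tau$ by~\eqref{eq:lin}, and suppose that $q$ is integrable.

i) Unless $f=0$ almost everywhere, $2\int_{-\infty}^0fq'\,ds>\kappa\,q(0)^2$.

ii) Let $\alpha>0$, $\ell=a(\alpha)$, $c=\alpha^2/(\ell-\kappa)$ and $x=f-\ell q$. Then
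\begin{equation}
2\int_{-\infty}^0x\,(q'-\alpha^2\tau)\,ds\ \ge\ c\left(\int_{-\infty}^0x\,ds\right)^2 .
\label{eq:key}
\end{equation}
\end{lemma}

\begin{IEEEproof}
i) Expanding the square shows that
\[
2\int_{-\infty}^0fq'\,ds=\int\!\!\int_{-\infty}^0(f(s)-f(s-v))^2\,ds\,G_C(dv)+\int_0^\infty f(-v)^2H(v)\,dv .
\]
The last term is at least $\kappa q(0)^2$ by the Cauchy--Schwarz inequality. The first term on the right vanishes only if $f$ is periodic, and an integrable periodic function is zero almost everywhere.

ii) Call a function \emph{positive real} if it is analytic on $\{\operatorname{Re}z>0\}$, has nonnegative real part there, and is real for real $z$. Cauer's theorem~\cite{Cauer} states that every such function has the form
\begin{equation}
kz+\int_{[0,\infty)}\frac{z}{z^2+v}\,\chi(dv),
\label{eq:cauer}
\end{equation}
where $k\ge0$ and $\chi$ is a nonnegative measure with $\int(1+v)^{-1}\chi(dv)<\infty$. Each kernel $z/(z^2+v)=(z+v/z)^{-1}$ has strictly positive real part.

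Extend $a$ to $\{\operatorname{Re}z>0\}$ by~\eqref{eq:a}. Since $|\E e^{-zS/C}|<1$, the function $a(z)/z=(1-\E e^{-zS/C})^{-1}$ is positive real. It stays bounded as real $z\to\infty$, so $k=0$ in its representation. Thus $a(z)=\int z^2(z^2+v)^{-1}\chi(dv)$, and
\[
\frac{z\,(a(z)-a(\alpha))}{z^2-\alpha^2}=\int\frac{z}{z^2+v}\cdot\frac{v}{\alpha^2+v}\,\chi(dv).
\]
The measure $\chi$ is not concentrated at $0$, because $a$ is not constant. The right side therefore has strictly positive real part, and its reciprocal
\[
Z(z)=\frac{z^2-\alpha^2}{z\,(a(z)-\ell)}
\]
is positive real. In the representation~\eqref{eq:cauer} of $Z$, the atom at $0$ has mass $\lim_{z\downarrow0}zZ(z)=c$. Removing this atom shows that $Z_0(z)=Z(z)-c/z$ is also positive real. Since $|a(z)|\ge|z|/2$, the function $Z_0$ is bounded on $\{\operatorname{Re}z\ge\epsilon\}$ for every $\epsilon>0$.

Suppose first that $f$ has compact support, and extend it by zero to $(0,\infty)$. Define $q$, $\tau$ and $x$ on the whole line by the same formulas, and put
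\[
\bar x(s)=\int_{-\infty}^sx,\qquad y=q'-\alpha^2\tau-c\bar x .
\]
These functions vanish near $-\infty$ and grow at most linearly. For $\operatorname{Re}z>0$, their two-sided Laplace transforms satisfy
\[
\hat f=a\hat q,\qquad\hat x=(a-\ell)\hat q,\qquad\hat y=(z-\alpha^2/z)\hat q-(c/z)\hat x=Z_0\hat x .
\]
Write $x=x_-+x_+$, with $x_-$ supported on $s\le0$ and $x_+$ on $s>0$. By the Paley--Wiener theorem, $Z_0\hat x_+$ is the transform of a function that vanishes for $s<0$. Plancherel's identity now gives
\[
\int_{-\infty}^0e^{-2\epsilon s}xy\,ds=\frac1{2\pi}\int_{-\infty}^\infty\operatorname{Re}Z_0(\epsilon+\mathrm i\omega)\,|\hat x_-(\epsilon+\mathrm i\omega)|^2\,d\omega\ge0 .
\]
Let $\epsilon\downarrow0$ and use $2\int_{-\infty}^0x\bar x\,ds=\bar x(0)^2$ to obtain~\eqref{eq:key}.

For general $f$, apply this to $f\mathbf 1_{[-n,0]}$ and let $n\to\infty$. On $(-\infty,0]$ the corresponding functions $q$, $q'$ and $x$ converge in $L^1$ and are uniformly bounded, and $\tau$ converges uniformly. Both sides of~\eqref{eq:key} therefore converge.
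\end{IEEEproof}

\subsubsection{Return to real time}
The following inequality is the main step. It compares an arbitrary input with a constant input of rate $\ell$.

\begin{proposition}
\label{prop:J}
Let $(A,Q)$ be a fluid path, let $\ell\ge0$, and let $\alpha=g_C(\ell)$. Then
\begin{equation}
J(T):=\int_0^T(\dot A(t)-\ell)\,d\!\left(Q(t)^2-\alpha^2t^2\right)\ge0\qquad\text{for all }T\in[0,1].
\label{eq:J}
\end{equation}
If $J$ vanishes identically, then $Q(t)=\alpha t$ for all $t$.
\end{proposition}

\begin{IEEEproof}
Suppose that $\alpha=0$, so that $\ell\le\kappa$. Then $\dot J=0$ almost everywhere on $\{Q=0\}$. For $T$ in an excursion with left endpoint $b$, Lemma~\ref{lem:key}.i) gives
\[
J(T)-J(b)=2\int_{-\infty}^0fq'\,ds-\ell q(0)^2>0 .
\]
Summing over the excursions shows that $J(T)\ge0$, with strict inequality if $Q(T)>0$. This proves both claims.

Now let $\alpha>0$, so that $\ell=a(\alpha)>\kappa$. With $c$ as in Lemma~\ref{lem:key}, define
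\[
V(t)=\int_0^t\mathbf 1_{\{Q=0\}}(\kappa-\dot A)\,du,\qquad w(t)=A(t)+V(t)-\ell t,
\]
\[
\Phi(T)=\int_0^T\dot w\,d(Q^2-\alpha^2t^2)-c\,w(T)^2 .
\]
By (F2), $V$ is nondecreasing. By~\eqref{eq:busy},
\begin{equation}
w(t)=-(\ell-\kappa)t\quad\text{whenever }Q(t)=0 .
\label{eq:zero}
\end{equation}
Almost everywhere on $\{Q=0\}$ we have $\dot w=-(\ell-\kappa)$, and hence
\[
\dot\Phi=2\alpha^2(\ell-\kappa)t-2c(\ell-\kappa)^2t=0 .
\]
Let $T$ lie in an excursion with left endpoint $b$, and put $W=w(T)-w(b)=\int_{-\infty}^0x\,ds$. Using $t=b+\tau$ and~\eqref{eq:zero} at $b$, we find
\begin{align*}
\int_b^T\dot w\,d(Q^2-\alpha^2t^2)&=2\int_{-\infty}^0x(q'-\alpha^2\tau)\,ds-2\alpha^2bW,\\
c\,(w(T)^2-w(b)^2)&=cW^2-2\alpha^2bW .
\end{align*}
Lemma~\ref{lem:key}.ii) now gives $\Phi(T)\ge\Phi(b)$. Since $\Phi$ is Lipschitz, summing over the excursions gives $\Phi\ge0$. Consequently
\[
J(T)=\Phi(T)+c\,w(T)^2+2\alpha^2\int_0^Tt\,dV(t)\ge0 .
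\]

If $J\equiv0$, then $V\equiv w\equiv0$, so $A(t)=\ell t$. By~\eqref{eq:zero}, $Q$ has no zero in $(0,1]$. Let $\theta_-$ and $\theta_+$ be the infimum and supremum of $Q(t)/t$ on $(0,1]$. We have $\theta_+\le\ell$ by (F1). We have $\theta_->0$ by~\eqref{eq:work}, with $b=0$ and $K$ so large that $\ell h(K)>1$. Now (F1) yields
\[
Q(t)\le\ell\int_0^tH\!\left(\frac{\log(t/u)}{\theta_+}\right)du=\frac{\ell\,\theta_+}{a(\theta_+)}\,t .
\]
Thus $a(\theta_+)\le\ell$, which means $\theta_+\le\alpha$. The same argument with reversed inequalities gives $\theta_-\ge\alpha$.
\end{IEEEproof}

\subsection{From one server to the network}
\label{sec:net}

One rescaling covers both versions of the model. For real $n\ge1$ and $t\in(0,1]$, let
\[
\vartheta(t)=nt\quad\text{(patient jobs)},\qquad\vartheta(t)=n\log t\quad\text{(impatient jobs in steady state, }\eta=1/n).
\]
Let $\xi_{B,i}(u)$ be the probability, given the past, that a job of stream $B$ arriving at time $u$ joins server $i$. Define
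\[
Q_i^n(t)=\frac{Q_i(\vartheta(t))}{\vartheta'(t)},\qquad R^n_{B,i}(t)=\int_0^t\xi_{B,i}(\vartheta(u))\,du,\qquad A_i^n=\sum_{B\ni i}\lambda_BR^n_{B,i},
\]
with values at $t=0$ given by right limits. In the two cases, $Q_i^n(1)$ equals $Q_i(n)/n$ and $\eta Q_i^\eta$ respectively.

Let $C\in[1/L,L]$, let $A$ be nondecreasing and $L$-Lipschitz with $A(0)=0$, and let $Q\ge0$ be right continuous with left limits. We call $(C,A,Q)$ a \emph{$\delta$-path} if, for $0\le t\le1$, $0<u<t$ and $K>0$,
\begin{gather}
\left|Q(t)-\int_0^tH(\sigma(v,t))\,dA(v)\right|\le\delta,\label{eq:P1}\\
h(K)\,(A(t)-A(u))\le t\log(t/u)+K(Q(t)+\delta).\label{eq:P2}
\end{gather}

\begin{lemma}
\label{lem:lln}
Each $(C_i,A_i^n,Q_i^n)$ is a $\delta_i^n$-path, for random variables $\delta_i^n$ with the following properties. In the setting of Theorem~\ref{thm:main}.i), $\delta_i^n\to0$ almost surely. In the settings of parts ii) and iii), $\delta_i^n\to0$ in probability, uniformly over the networks in $\cN(d,L)$ and their servers.
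\end{lemma}

\begin{lemma}
\label{lem:compact}
i) There is a constant $c_L$ such that every $\delta$-path with $\delta\le1$ satisfies $|Q(t)-Q(t')|\le c_L(\delta+|t-t'|^{1/2})$.

ii) If $\delta_n$-paths converge uniformly to $(C,A,Q)$ and $\delta_n\to0$, then $(A,Q)$ is a fluid path for the speed $C$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:lln} and~\ref{app:compact}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take any sequence $n\to\infty$ and, for each $n$, a network in $\cN(d,L)$ with a balanced routing $p$. For part i) the network is fixed. In that case we also fix a sample point at which all $\delta_i^n$ tend to zero, and treat the paths as deterministic.

It suffices to show that, along a subsequence, $Q_i^n(1)-\alpha_i\to0$ in probability for a uniformly chosen server $i$. This gives part i) directly. In parts ii) and iii), $nQ_i^n(1)$ is dominated by a Poisson variable of mean $nL$, which supplies uniform integrability.

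\emph{Step 1: a typical server and a typical stream.}
Let $\mathsf P_n$ be the law of $(C_i,\ell_i,\alpha_i,\delta^n_i,A_i^n,Q_i^n)$ for a uniformly chosen $i$. Let
\[
\mathsf M_n=\frac1N\sum_B\lambda_B\,\operatorname{Law}\!\left((\alpha_i,p_{B,i},R^n_{B,i},Q_i^n)_{i\in B}\right).
\]
This is a measure on tuples of length at most $d$. Its mass is at most $L$, and each of its $Q$-marginals is at most $L$ times that of $\mathsf P_n$.

By Lemmas~\ref{lem:lln} and~\ref{lem:compact}.i), both sequences are tight in the Skorokhod topology, and their limit points are carried by continuous paths. Pass to a subsequence with weak limits $\mathsf P$ and $\mathsf M$. By Skorokhod's representation theorem and Lemma~\ref{lem:compact}.ii), $\mathsf P$-almost surely $(A,Q)$ is a fluid path and $\alpha=g_C(\ell)$. The domination of the marginals passes to the limit, so $\mathsf M$-almost everywhere each $Q_i^2$ is $2L^2$-Lipschitz and vanishes at $0$.

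The following relations hold under $\mathsf M_n$ and are preserved by uniform convergence, so they hold $\mathsf M$-almost everywhere:
\begin{equation}
\sum_iR_i(t)=t,\qquad\int_0^1\big(Q_i-\min_jQ_j\big)\,dR_i=0,\qquad\sum_ip_i=1,\qquad\sum_ip_i\alpha_i^2=\min_j\alpha_j^2 .
\label{eq:jsq}
\end{equation}

\emph{Step 2: counting jobs in two ways.}
For bounded continuous $\psi(t,\alpha,Q)$, the definitions of $A_i^n$ and $\ell_i$ give
\begin{align}
\int\!\!\int_0^1\psi(t,\alpha,Q)\,dA(t)\,d\mathsf P&=\int\sum_i\int_0^1\psi(t,\alpha_i,Q_i)\,dR_i(t)\,d\mathsf M,\label{eq:c1}\\
\int\!\!\int_0^1\psi(t,\alpha,Q)\,\ell\,dt\,d\mathsf P&=\int\sum_i\int_0^1\psi(t,\alpha_i,Q_i)\,p_i\,dt\,d\mathsf M,\label{eq:c2}
\end{align}
first for $(\mathsf P_n,\mathsf M_n)$ and then in the limit. Each identity says that two finite Borel measures on the space of triples $(t,\alpha,Q)$ coincide. Both therefore hold for all bounded Borel $\psi$.

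Fix $T$, and take $\psi=\mathbf 1_{\{t\le T\}}\frac d{dt}(Q^2-\alpha^2t^2)$. Set $\psi=0$ where the derivative does not exist or $Q^2$ is not $2L^2$-Lipschitz. Subtracting~\eqref{eq:c2} from~\eqref{eq:c1} gives
\begin{equation}
\int J(T)\,d\mathsf P=\int\sum_i\int_0^T(\dot R_i-p_i)\,d(Q_i^2-\alpha_i^2t^2)\,d\mathsf M .
\label{eq:sum}
\end{equation}

\emph{Step 3: the routing rule fixes the sign.}
Let $m=\min_jQ_j^2$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence~\eqref{eq:jsq} implies
\[
\sum_i\int_0^T(\dot R_i-p_i)\,d(Q_i^2)=m(T)-\sum_ip_iQ_i(T)^2\le0 .
\]
It also implies $\sum_i(\dot R_i-p_i)\alpha_i^2\ge0$ almost everywhere. The right side of~\eqref{eq:sum} is therefore nonpositive.

By Proposition~\ref{prop:J}, $J(T)\ge0$ holds $\mathsf P$-almost surely. Thus, almost surely, $J$ vanishes at every rational $T$, and hence everywhere. The same proposition then gives $Q(1)=\alpha$ almost surely, as required.
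\end{IEEEproof}

\begin{remark}
The proof of part i) also covers the rule that minimizes $w_iQ_i$ over $B$, for fixed weights $w_i>0$ such as $1/C_i$. One defines balance in terms of $w_i\alpha_i$, obtains a balanced routing by minimizing $\sum_iw_i\int_0^{\ell_i}g_{C_i}$, and multiplies the functional~\eqref{eq:J} of server $i$ by $w_i^2$.
\end{remark}

\subsection{The servers that remain stable}

In this subsection and the next we assume $\mu>0$. Let $U=\{i:\alpha_i>0\}$. The \emph{reduced network} consists of the servers outside $U$. It has no streams contained in $U$, and every other stream $B$ is redirected to $B\setminus U$.

\begin{proposition}
\label{prop:stable}
The set $U$ is the smallest maximizer of $\Lambda(I)-\mu C(I)$. It therefore depends on $G$ only through $\mu$.

If $U$ is the only maximizer, then $(Q_i(t))_{i\notin U}$ converges in distribution to the stationary queue length vector of the reduced network. Moreover, for $i\notin U$ and $k\ge0$,
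\begin{equation}
\lim_{t\to\infty}\Prob(Q_i(t)\ge k)\ge\left(\frac{\Lambda(U\cup\{i\})-\Lambda(U)}{\mu C_i}\right)^k .
\label{eq:tail}
\end{equation}
\end{proposition}

\begin{IEEEproof}
The first claim is Proposition~\ref{prop:alpha} with $r=0$.

We use Bramson's theorem~\cite{Bramson} in the following form: a network as in Section~\ref{sec:model} is positive Harris recurrent if $\Lambda(I)<\mu C(I)$ for every nonempty $I$. Such a network regenerates when it empties, and its cycles contain an exponential idle period. Its state therefore converges in total variation from any initial state. In the reduced network, the jobs confined to a nonempty set $I$ arrive at rate $\Lambda(U\cup I)-\Lambda(U)$. This is less than $\mu C(I)$ when $U$ is the only maximizer, so the theorem applies.

At time $T$, start a copy of the reduced network from the actual state of the servers outside $U$, and drive it with the same jobs and tie-breaking variables. The copy agrees with those servers forever on the event that, from time $T$ on, each queue in $U$ is longer than each queue outside $U$. By Theorem~\ref{thm:main}.i), the probability of this event tends to one as $T\to\infty$. This proves the convergence.

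In the reduced network, server $i$ receives a Poisson stream of rate $\Lambda(U\cup\{i\})-\Lambda(U)$ whose jobs have no other choice. Adding jobs to a PS server cannot make any job leave earlier. So $Q_i$ dominates the M/G/1-PS queue fed by this stream alone, whose stationary distribution is geometric~\cite{Kelly}. This gives~\eqref{eq:tail}.
\end{IEEEproof}

\begin{remark}
\label{rmk:tail}
For SQ($d$) with a given $N$, the maximizer is unique for all but finitely many $\lambda$. Indeed, two distinct nested sets can tie for at most one $\lambda$. If $|U|=\beta N$ with $\beta>0$ fixed, the numerator in~\eqref{eq:tail} is $N\lambda\binom{\beta N}{d-1}/\binom Nd$, which tends to $d\lambda\beta^{d-1}$. The doubly exponential decay is thus lost even at the servers that remain stable.
\end{remark}

\subsection{Sensitivity}

Let $\Delta=\max_I(\Lambda(I)-\mu C(I))\ge0$ be the excess arrival rate.

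\begin{proposition}
\label{prop:sens}
i) If $\E e^{-rS}\le\E e^{-rS'}$ for all $r>0$, then the growth rates for the sizes $S$ and $S'$ satisfy $\alpha_i\ge\alpha_i'$ for every $i$. In particular, constant sizes maximize every $\alpha_i$ among the distributions with a given mean.

ii) For exponential sizes, $\sum_i\alpha_i=\Delta$. For every $G$ with mean $1/\mu$,
\begin{equation}
\frac{\Delta}{\mu^2\E S^2}\le\sum_i\alpha_i\le2\Delta .
\label{eq:two}
\end{equation}

iii) If $\Delta>0$, the infimum of $\sum_i\alpha_i$ over the distributions with mean $1/\mu$ is zero. For constant sizes and fixed speeds, $\sum_i\alpha_i/\Delta\to2$ as $\Delta\downarrow0$.
\end{proposition}

\begin{IEEEproof}
i) Use primes for the quantities defined from $S'$, so that $a_i'\ge a_i$. The function $\Lambda$ is supermodular, and hence so is $F_r$. Therefore
\[
F_r'(I_r')-F_r'(I_r\cap I_r')\le F_r(I_r')-F_r(I_r\cap I_r')\le F_r(I_r\cup I_r')-F_r(I_r)\le0 .
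\]
Since $I_r'$ is the smallest maximizer of $F_r'$, we get $I_r'\subseteq I_r$ for every $r$. The last claim follows from Jensen's inequality.

ii) The proof of Proposition~\ref{prop:alpha} gives
\begin{equation}
\Delta=\sum_{i\in U}\big(a_i(\alpha_i)-\mu C_i\big).
\label{eq:Delta}
\end{equation}
For exponential sizes, $a_C(r)=\mu C+r$. In general, Jensen's inequality gives
\[
a_C(r)\ge\frac{r}{1-e^{-r/\mu C}}\ge\mu C+\frac r2 .
\]
For the other direction, use $1-e^{-v}\ge v/(1+v)$ and then Jensen's inequality under the size-biased law of $S$:
\[
\frac1{a_C(r)}\ge\E\,\frac{S}{C+rS}\ge\frac1{\mu C+r\mu^2\E S^2}.
\]
Substituting these two bounds in~\eqref{eq:Delta} proves~\eqref{eq:two}.

iii) Let $S=\epsilon$ with probability $1-\epsilon$, and place the remaining mass so that the mean is $1/\mu$. For each $r>0$ we have $a_i(r)\to\infty$ as $\epsilon\downarrow0$. Since the loads $\ell_i$ are bounded, $\alpha_i\to0$. For constant sizes, $a_C(r)=\mu C+r/2+O(r^2)$. The last claim follows from~\eqref{eq:Delta} and $\alpha_i\le2\Delta$.
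\end{IEEEproof}

\subsection{The SQ($d$) scheme}

For SQ($d$) the convex program can be solved explicitly. Put $\beta_k=\gamma_1+\dots+\gamma_k$, with $\beta_0=0$. Let $\pi_k=\binom{\beta_kN}{d}/\binom Nd$ be the probability that a job samples only servers of the $k$ slowest types. For $0\le k<l\le M$, let $r_{k,l}$ be the positive root of
\begin{equation}
\sum_{j=k+1}^l\frac{\gamma_j\,r}{1-\E e^{-rS/C^{(j)}}}=\lambda(\pi_l-\pi_k),
\label{eq:root}
\end{equation}
and let $r_{k,l}=0$ if there is none.

\begin{proposition}
\label{prop:sqd}
For any $G$, the growth rate of a server of type $j$ under SQ($d$) is
\begin{equation}
\alpha^{(j)}=\max_{l\ge j}\ \min_{k<j}\ r_{k,l}.
\label{eq:maxmin}
\end{equation}
Let $\alpha_\infty^{(j)}$ be given by the same formula with $\pi_k$ replaced by $\beta_k^d$. For a server $i$ of type $j$ and an empty initial state, $Q_i(t)/t\to\alpha_\infty^{(j)}$ in $L^1$ as $N\to\infty$ and $t\to\infty$ in any manner. Likewise, $\eta Q_i^\eta\to\alpha_\infty^{(j)}$ in $L^1$ as $N\to\infty$ and $\eta\downarrow0$ in any manner.
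\end{proposition}

\begin{IEEEproof}
Fix $r>0$. By symmetry and the uniqueness of $\alpha$, the set $I_r$ is a union of types. The rate $\Lambda(I)$ depends only on $|I|$, and $a_C(r)$ is strictly increasing in $C$. So a maximizer of $F_r$ cannot contain a server and omit a slower one. Hence $I_r$ consists of the first $k$ types, where $k$ is the smallest maximizer of
\[
\phi_k=\lambda\pi_k-\sum_{j'\le k}\gamma_{j'}\,a_{C^{(j')}}(r).
\]
Thus $\alpha^{(j)}>r$ exactly when some $l\ge j$ satisfies $\phi_l>\phi_k$ for all $k<j$. Since $\phi_l>\phi_k$ is equivalent to $r<r_{k,l}$, this proves~\eqref{eq:maxmin}.

The numbers $r_{k,l}$ are continuous in $\pi$, so $\alpha^{(j)}\to\alpha_\infty^{(j)}$ as $N\to\infty$. Servers of one type are exchangeable, so the limits follow from parts ii) and iii) of Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}
Some $\alpha_\infty^{(j)}$ is positive exactly when $\lambda>\mu\min_{l\ge1}\beta_l^{-d}\sum_{j\le l}\gamma_jC^{(j)}$. For $d=2$ this is the threshold found in~\cite{MM}.
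\end{remark}

\section{Numerical Results}
\label{sec:num}

We evaluate the formulas on the second example of~\cite{MM}, in which $d=2$, $\mu=1$, $C^{(1)}=1/3$, $C^{(2)}=5/3$ and $\gamma_1=\gamma_2=1/2$. The capacity per server is $1$, but large systems are unstable for $\lambda>2/3$. For $2/3<\lambda<1$, Proposition~\ref{prop:sqd} gives $\alpha_\infty^{(2)}=0$, and $\alpha_\infty^{(1)}$ is the positive root of
\[
r=\frac\lambda2\left(1-\E e^{-3rS}\right).
\]

Table~\ref{tab} lists this root at $\lambda=0.9$, together with the limiting fraction $\alpha_\infty^{(1)}/2\lambda$ of impatient jobs that are lost. The entries are computed from the formula and are not simulation results. The three distributions gave almost identical delays in the stable system examined in~\cite{MM}. Here constant sizes lose about $80\%$ more jobs than exponential sizes. With patient jobs, the lower bound~\eqref{eq:tail} on the tail at a fast server tends to $0.54^k$ as $N\to\infty$, for all three distributions.

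\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\caption{Sensitivity of the SQ(2) Scheme at $90\%$ of Capacity}
\centering
\begin{tabular}{lcc}
\hline
Job size distribution & Growth rate of a slow queue & Fraction of jobs lost\\
\hline
Constant & 0.211 & 0.117\\
Power law, $\bar G(y)=1/(4y^2)$ for $y\ge1/2$ & 0.133 & 0.074\\
Exponential & 0.117 & 0.065\\
\hline
\end{tabular}
\label{tab}
\end{table}

\section{Conclusion}
\label{sec:concl}

We have determined the growth rate of every queue in a JSQ network of PS servers with Poisson arrivals and i.i.d.\ job sizes, at every load. To first order, the dynamic rule behaves like a balanced static routing. For job sizes with finite mean, the mean decides which queues grow linearly, while the Laplace transform decides how fast they grow.

The proof uses compactness and gives no rate of convergence. The steady state result uses the exponential form of the deadlines, and we do not know whether it extends to other deadline distributions. Inside the stability region all growth rates vanish, so our results do not decide whether the servers are asymptotically independent there.

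\appendix

\subsection{Proof of Lemma~\ref{lem:lln}}
\label{app:lln}

Fix a server $i$, and write $C$, $A$ and $Q$ for $C_i$, $A_i^n$ and $Q_i^n$. For $t\in(0,1]$, $u\in[0,1]$ and $y\ge0$, let $\vartheta'(t)X(t,u,y)$ be the number of jobs that join server $i$ during $(\vartheta(0),\vartheta(u)]$, have size greater than $y$, and have a deadline later than $\vartheta(t)$. Patient jobs have infinite deadlines, and $\vartheta(0)=-\infty$ in the impatient case. Put
\[
\varepsilon=\sup_{u\le t,\ y\ge0}\left|X(t,u,y)-\bar G(y)A(u)\right|.
\]

\emph{The error $\varepsilon$ is small.}
The size and patience of a job are independent of the past and of the server that it joins. In the patient case, $X(t,u,y)$ does not depend on $t$ and has compensator $\bar G(y)A(u)$. In the impatient case, a job arriving at time $\vartheta(v)$ has a deadline later than $\vartheta(t)$ with probability $\min(1,v/t)$. The compensator is then
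\[
\bar G(y)\int_0^u\min(1,t/v)\,dA(v),
\]
which equals $\bar G(y)A(u)$ for $u\le t$. In both cases, for fixed $(t,u,y)$, the difference between $X$ and its compensator has mean zero and variance at most $L/n$. The same holds if we count sizes at least $y$.

The count $\vartheta'(t)X(t,u,y)$ is monotone in each of its three arguments. For $t\ge t_0>0$, the compensator is Lipschitz in $(t,u)$, with a constant depending only on $L$ and $t_0$. As in the Glivenko--Cantelli theorem, the supremum over $t\ge t_0$ is therefore controlled, to any given accuracy, by a finite grid that depends only on $G$, $L$ and $t_0$. This settles the patient case. In the impatient case, small values of $t$ are handled by $A(t)\le Lt$ and the summable bound
\[
\E\sup_{e^{-k-1}\le t\le e^{-k}}X(t,t,0)\le2Le^{-k}.
\]
To see this bound, count the jobs whose deadlines are pending at time $\vartheta(e^{-k-1})$ and those that arrive in the next $n$ time units. Each count has mean at most $nL$. The bound also shows that $Q(0+)=0$ in this case.

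Thus $\varepsilon\to0$ in probability, uniformly over networks and servers. For a fixed network with patient jobs, each compensated count is a martingale with unit jumps and predictable variation at most $L$ times the elapsed time. The strong law for martingales and the same grid argument give $\varepsilon\to0$ almost surely.

\emph{Proof of~\eqref{eq:P1}.}
A job that is present from $\vartheta(u)$ to $\vartheta(t)$ receives the service
\[
C\int_u^t\frac{\vartheta'(v)\,dv}{Q_i(\vartheta(v))}=C\sigma(u,t).
\]
So a job that arrives at $\vartheta(u)$ is present at $\vartheta(t)$ exactly when its deadline is later than $\vartheta(t)$ and its size exceeds $C\sigma(u,t)$.

Divide $[0,t]$ into $m$ equal intervals. On each one, bound $\sigma(u,t)$ by its values at the endpoints. Apart from the initial jobs, this places $Q(t)$ between the lower and upper sums of $\int_0^tH(\sigma(u,t))\,dA(u)$, up to an error $2m\varepsilon$. The integrand is monotone with values in $[0,1]$, so the two sums differ by at most $L/m$. Taking $m=\lceil\varepsilon^{-1/2}\rceil$, or $m\to\infty$ if $\varepsilon=0$, proves~\eqref{eq:P1} with
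\[
\delta_i^n=2\varepsilon+(L+2)\sqrt\varepsilon+Q(0).
\]

\emph{Proof of~\eqref{eq:P2}.}
Consider the jobs that join during $(\vartheta(u),\vartheta(t)]$ and have deadlines later than $\vartheta(t)$. Those that have left by $\vartheta(t)$ were served in full during this interval. Hence the sum of $\min(\text{size}/C,K)$ over all of them is at most $\vartheta(t)-\vartheta(u)+KQ_i(\vartheta(t))$. After division by $\vartheta'(t)$, this sum equals
\[
\int_0^K\big(X(t,t,Cv)-X(t,u,Cv)\big)\,dv\ge h(K)(A(t)-A(u))-2K\varepsilon .
\]
For both choices of $\vartheta$ we have $(\vartheta(t)-\vartheta(u))/\vartheta'(t)\le t\log(t/u)$. This proves~\eqref{eq:P2}.

\subsection{Proof of Lemma~\ref{lem:compact}}
\label{app:compact}

i) Let $\bar Q(t)$ denote the integral in~\eqref{eq:P1}. Then $Q\le L+1$, and it suffices to bound the increments of $\bar Q$. For $t<t'$ we have $\bar Q(t')-\bar Q(t)\le L(t'-t)$.

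For the other direction, note that $u\mapsto\sigma(u,t)$ decreases at rate at least $1/(L+1)$ wherever it is finite. Changing variables gives, for any $t''\ge t$,
\begin{equation}
\bar Q(t)-\bar Q(t'')\le L(L+1)\int_0^\infty\big(H(v)-H(v+\sigma(t,t''))\big)\,dv\le L(L+1)\,\sigma(t,t'').
\label{eq:drop}
\end{equation}
Suppose that $\zeta=\bar Q(t)-\bar Q(t')>4\delta$. Let $t''$ be the first time in $[t,t']$ at which $Q\le\zeta/4$, or $t''=t'$ if there is none. In either case $\bar Q(t)-\bar Q(t'')\ge\zeta/2$ and $\sigma(t,t'')\le4(t'-t)/\zeta$. By~\eqref{eq:drop}, $\zeta^2\le8L(L+1)(t'-t)$. This proves i).

ii) Denote the approximating paths by $(C_n,A_n,Q_n)$. By i) and~\eqref{eq:P1}, $Q$ is continuous and $Q(0)=0$.

Let $t$ lie in an excursion of $Q$ with left endpoint $b$. The contribution of $[0,b]$ to $\bar Q_n(t)$ is at most $\bar Q_n(b)\le Q_n(b)+\delta_n$, which tends to zero. For $u\in(b,t)$ we have $C_n\sigma_n(u,t)\to C\sigma(u,t)$. The limit is strictly monotone in $u$, so it is a continuity point of $\bar G$ for all but countably many $u$. The integrands therefore converge in $L^1(b,t)$. The densities $\dot A_n$ are bounded by $L$ and converge weakly to $\dot A$. This proves (F1).

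Finally, let $t>0$ be a zero of $Q$. Passing to the limit in~\eqref{eq:P2} and letting $K\to\infty$ gives $A(t)-A(u)\le\kappa\,t\log(t/u)$. Dividing by $t-u$ and letting $u\uparrow t$ proves (F2).

\end{document}
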